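# How Many Moments Make a Gaussian Classifier Robust? Nearly Optimal Dimension-Free Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the optimistic and pessimistic probabilities of a polynomial decision region over all distributions whose moments up to order $2k$ agree, exactly or approximately, with those of a Gaussian. For exact moments and a region of degree $D$, both probabilities lie within $\tilde O(D/\sqrt k)$ of the Gaussian value in every dimension. This is optimal up to logarithmic factors. Hence $\tilde\Theta(D^2/\varepsilon^2)$ moments are necessary and sufficient to determine the error of every degree-$D$ classifier to within $\varepsilon$. The best earlier dimension-free bounds known to us are of order $\varepsilon^{-8}$ for $D=2$ and $\varepsilon^{-2^{O(D)}}$ in general. As a consequence, quadratic discriminant analysis is nearly minimax over nonparametric moment ambiguity sets.

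## 1. Introduction

Gaussian discriminants are routinely applied to classes that are not Gaussian. Suppose that two classes have prior proportions $\pi_0,\pi_1$ and unknown class-conditional distributions $\mathbb Q_0,\mathbb Q_1$ on $\mathbb R^d$. A classifier $\mathcal C:\mathbb R^d\to\{0,1\}$ has misclassification probability
$$
\mathrm{Risk}(\mathcal C;\mathbb Q_0,\mathbb Q_1)=\pi_0\,\mathbb Q_0(\mathcal C=1)+\pi_1\,\mathbb Q_1(\mathcal C=0).
$$
If the available information only places $\mathbb Q_c$ in an ambiguity set $\mathbb B_c$ described by moments, the decision maker faces the problem
$$
\inf_{\mathcal C}\ \sup_{\mathbb Q_0\in\mathbb B_0,\ \mathbb Q_1\in\mathbb B_1}\mathrm{Risk}(\mathcal C;\mathbb Q_0,\mathbb Q_1).\tag{1}
$$

Nguyen, Si and Blanchet (2020) build such sets from a divergence between means and covariances. They compute the optimistic score of a single observation, and they recover linear and quadratic discriminant analysis (LDA, QDA) at radius zero. They also suggest that the moment viewpoint may explain why Gaussian rules succeed on non-Gaussian data. A guarantee of this kind requires the optimistic and pessimistic probabilities of an entire decision region $A$,
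$$
\sup_{\mathbb Q\in\mathbb B}\mathbb Q(A)\qquad\text{and}\qquad\inf_{\mathbb Q\in\mathbb B}\mathbb Q(A).\tag{2}
$$
With two moments these values can be far apart (Marshall and Olkin, 1960). With four or more moments, such bounds are NP-hard to compute in general (Bertsimas and Popescu, 2005). Lasserre (2022) classifies with higher moments and obtains guarantees for classes with disjoint supports. We ask how many moments force the values in (2) together, independently of $d$.

For $d=1$, the Chebyshev–Markov–Stieltjes inequalities give the answer (Akhiezer, 1965). In high dimension the question has been studied as that of *fooling polynomial threshold functions* with bounded independence. For accuracy $\varepsilon$, Diakonikolas et al. (2010a) show that order $\tilde O(\varepsilon^{-2})$ suffices for halfspaces on the Boolean cube, and they ask about higher degrees. For quadrics, Diakonikolas et al. (2010b) obtain order $\varepsilon^{-8}$ in Gaussian space. For degree $D$, Kane (2011a) obtains $O_D(\varepsilon^{-4D\cdot7^D})$, which Slot et al. (2024) extend to approximate moment matching. The known lower bound is only of order $D^2/\varepsilon^2$. The generators of O'Donnell et al. (2020) and Kelley and Meka (2022) depend far better on $D$, but they are sums of many independent vectors and do not bound (2).

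We make the following contributions.

- We close the Gaussian gap up to logarithmic factors: the answer is $\tilde\Theta(D^2/\varepsilon^2)$. The upper bound also covers inexact moments and regions defined by several polynomial inequalities.
- We deduce that QDA nearly solves (1). It also nearly matches the best low-degree classifier under every pair of distributions in the ambiguity sets.
- On the Boolean cube, the same method shows that $(2D/\varepsilon)^{O(D)}$-wise independence suffices.

The proofs are in the appendix.

**Notations.** We write $\mathcal P_k$ for the complex polynomials of degree at most $k$ on $\mathbb R^d$, and $|\cdot|$ for the Euclidean norm of a vector or tensor. Unless another measure is indicated, $\mathbb E$ and $\|\cdot\|$ are the expectation and the $L^2$ norm under the nominal distribution. The letters $C,c$ denote positive absolute constants that may change between occurrences. Tildes hide logarithmic factors. We set $\operatorname{Sign}(u)=\{u/|u|\}$ for $u\ne0$ and $\operatorname{Sign}(0)=[-1,1]$.

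## 2. Higher-Order Moment Divergence Ambiguity Set

Let $M_k(\mathbb Q)$ be the Gram matrix in $L^2(\mathbb Q)$ of the monomials of degree at most $k$. Its entries are the moments of $\mathbb Q$ up to order $2k$.

**Definition 2.1 (Divergence of order $k$).** For positive definite $\widehat M=M_k(\widehat{\mathbb P})$ and $M=M_k(\mathbb Q)$, let
$$
\mathbb D_k(\widehat{\mathbb P}\,\|\,\mathbb Q)=\operatorname{Tr}[\widehat MM^{-1}]-\log\det(\widehat MM^{-1})-\dim\mathcal P_k .
$$
The value is $+\infty$ if $M$ is singular or undefined. The ambiguity set of radius $\rho$ is
$$
\mathbb B_{k,\rho}(\widehat{\mathbb P})=\{\mathbb Q:\ \mathbb D_k(\widehat{\mathbb P}\,\|\,\mathbb Q)\le\rho\}.
$$

**Proposition 2.2 (Properties of $\mathbb D_k$).**

1. If $\widehat{\mathbb P}$ and $\mathbb Q$ have means $\hat\mu,\mu$ and covariances $\widehat\Sigma,\Sigma$, then
$$\mathbb D_1=(\mu-\hat\mu)^\top\Sigma^{-1}(\mu-\hat\mu)+\operatorname{Tr}[\widehat\Sigma\Sigma^{-1}]-\log\det(\widehat\Sigma\Sigma^{-1})-d.$$
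2. $\mathbb D_k$ is invariant under invertible affine maps of $\mathbb R^d$.
3. If $\rho\le1$ and $\mathbb Q\in\mathbb B_{k,\rho}(\widehat{\mathbb P})$, then $|\mathbb E_{\mathbb Q}[fg]-\mathbb E[fg]|\le C\sqrt\rho\,\|f\|\|g\|$ for all $f,g\in\mathcal P_k$.

Thus $\mathbb B_{1,\rho}$ is the set of Nguyen et al. (2020). The set $\mathbb B_{k,0}$ consists of all distributions, discrete or not, that match $\widehat{\mathbb P}$ up to order $2k$. For a standard Gaussian $\widehat{\mathbb P}$, it contains every $2k$-wise independent family of standard Gaussians.

## 3. Optimistic Probability of a Decision Region

A *region of degree $D$* is a set $A=\{p_1\ge0,\dots,p_n\ge0\}$, where the $p_i$ are real polynomials with $\sum_i\deg p_i\le D$. For $D\ge1$ and $k\ge3$, put
$$
\varepsilon_{D,k}=\frac{D\,\log^2(2D)\,\log^2(2D\log k)}{\sqrt k}.
$$

**Theorem 3.1 (Dimension-free moment bound).** Let $\widehat{\mathbb P}$ be a nondegenerate Gaussian on $\mathbb R^d$, let $A$ be a region of degree $D$, and let $0\le\rho\le1$. Then
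$$
\sup_{\mathbb Q\in\mathbb B_{k,\rho}(\widehat{\mathbb P})}\big|\mathbb Q(A)-\widehat{\mathbb P}(A)\big|\ \le\ \Delta_D:=C\varepsilon_{D,k}+C\sqrt\rho\,\big(1+\sqrt{\varepsilon_{D,k}}\,D\log k\big).
$$

No condition is placed on the coefficients of the $p_i$ or on the singularities of their zero sets. The theorem rests on the construction of dual solutions to (2).

**Theorem 3.2 (Polynomial certificate).** Let $\widehat{\mathbb P}$ be a nondegenerate Gaussian and let $p\neq0$ be a real polynomial of degree at most $D$. There are real polynomials $g,h\in\mathcal P_{2k}$ such that $h$ is a sum of squares, $\mathbb Eh\le C\varepsilon_{D,k}$, and
$$
|s-g(x)|\le h(x)\qquad\text{for all }x\text{ and all }s\in\operatorname{Sign}(p(x)).\tag{3}
$$

The polynomials $g\pm h$ therefore sandwich the sign of $p$ to accuracy $\varepsilon$ with degree $\tilde O(D^2/\varepsilon^2)$. Such sandwiching bounds are also the input to moment-based testable learning (Gollakota et al., 2023). Only the logarithms can be improved, as a standard quadrature example shows.

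**Proposition 3.3 (Lower bound).** For all $d,D,k\ge1$ and every nondegenerate Gaussian $\widehat{\mathbb P}$, there are $\mathbb Q\in\mathbb B_{k,0}(\widehat{\mathbb P})$ and a real $p\in\mathcal P_D$ with
$$\mathbb Q(p\ge0)-\widehat{\mathbb P}(p\ge0)\ge c\min\{1,D/\sqrt k\}.$$

The one-dimensional theory cannot simply be applied to $p(X)$, because even the cube of a Gaussian is not determined by its moments (Berg, 1988). We instead write the sign of $p$ as an integral of the resolvents $1/(p-\mathrm iy)$. For any polynomial $r$ in $x$, the residual $u=1-(p-\mathrm iy)r$ satisfies
$$
\frac1{p-\mathrm iy}=r+ru+\frac{u^2}{p-\mathrm iy}.\tag{4}
$$
Identities of this kind are classical in the moment problem. The residual is a polynomial, so its $L^2$ norm is the same under all moment-matching distributions.

We obtain $r$ by applying a smooth Hermite truncation to the resolvent. The residual is then governed by the commutator of this truncation with multiplication by $p$. The main estimate bounds the commutator by *local* derivatives of $p$, which are controlled by $|p|$ outside a set of probability $\tilde O(D/\sqrt k)$. The absolute size of $p$, which can be exponentially small in $D$, enters only through a double logarithm.

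## 4. Robustness of the Gaussian Classifier

Let $\widehat{\mathbb P}_0,\widehat{\mathbb P}_1$ be nondegenerate Gaussians with densities $f_0,f_1$. The QDA rule is $\mathcal C_{\mathcal N}=\mathbf 1\{\pi_1f_1\ge\pi_0f_0\}$.

**Corollary 4.1 (Nonparametric optimality of QDA).** Let $\mathbb B_c=\mathbb B_{k,\rho}(\widehat{\mathbb P}_c)$ with $k\ge3$ and $\rho\le1$.

1. The worst-case risk of $\mathcal C_{\mathcal N}$ exceeds the value of (1), taken over all measurable classifiers, by at most
$$\Delta_2\le C\Big(\frac{\log^2(4\log k)}{\sqrt k}+\sqrt\rho\Big).$$
2. For all $\mathbb Q_0\in\mathbb B_0$, $\mathbb Q_1\in\mathbb B_1$ and all real $p\in\mathcal P_D$,
$$
\mathrm{Risk}(\mathcal C_{\mathcal N};\mathbb Q_0,\mathbb Q_1)\le\mathrm{Risk}(\mathbf 1\{p\ge0\};\mathbb Q_0,\mathbb Q_1)+\Delta_2+\Delta_D .
$$

In particular, if the classes have Gaussian moments up to order $2k$, then beating QDA by a fixed margin requires degree $\tilde\Omega(\sqrt k)$. This holds even when the two classes are mutually singular. The corollary also applies to empirical distributions, for which $\mathbb D_k$ can be computed from matrices of size $\binom{d+k}{k}$.

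## 5. Binary Features

A distribution on $\{-1,1\}^d$ is *$K$-wise independent* if every set of at most $K$ coordinates is uniformly distributed.

**Theorem 5.1 (Bounded independence).** Let $0<\varepsilon<1$ and $K\ge(2D/\varepsilon)^{CD}$. For every real $p\in\mathcal P_D$, the probabilities of $\{p\ge0\}$ under a $K$-wise independent distribution and under the uniform distribution differ by at most $\varepsilon$.

For general $D$, the earlier dimension-free bounds that we know are doubly exponential in $D$ (Diakonikolas et al., 2010b; Kane, 2011a). We do not claim that Theorem 5.1 is sharp. We also do not know whether the logarithms in Theorem 3.1 can be removed.

## A. Proof of Section 2

*Proof of Proposition 2.2.* For $k=1$, let $v(x)=(1,x)$. Then $\det M=\det\Sigma$ and $v(x)^\top M^{-1}v(x)=1+(x-\mu)^\top\Sigma^{-1}(x-\mu)$. Integrating the second identity against $\widehat{\mathbb P}$ gives $\operatorname{Tr}[\widehat MM^{-1}]$ and proves part 1.

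The divergence does not depend on the basis of $\mathcal P_k$, and affine maps preserve $\mathcal P_k$. This proves part 2.

In a real basis that is orthonormal for $\widehat{\mathbb P}$, the divergence equals $\sum_\lambda(\lambda^{-1}+\log\lambda-1)$, summed over the eigenvalues of $M$. Each term is nonnegative, hence at most $\rho\le1$. This confines $\lambda$ to a fixed compact subset of $(0,\infty)$, on which the term is at least $c(\lambda-1)^2$. So $M-I$ has operator norm at most $C\sqrt\rho$, which is part 3. ∎

## B. Proofs of Section 3

By affine invariance, the nominal distribution may be taken to be the standard Gaussian $\gamma$. In Lemmas B.1–B.4, $p$ is a real polynomial of degree at most $D$ with $\|p\|=1$. We assume $k\ge2D$ and write $L=\log(2D)$.

Let $f=\sum_nf_n$ be the decomposition of $f$ by Hermite degree. Define $Nf=\sum_nnf_n$ and $U_zf=\sum_nz^nf_n$, acting entrywise on tensors. Then $N=x\cdot\nabla-\sum_i\partial_i^2$, and $U_z$ is unitary when $|z|=1$. Differentiation lowers the Hermite degree by one, and $\|\nabla^jf_n\|^2=n(n-1)\cdots(n-j+1)\|f_n\|^2$. Hence
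$$
\nabla^jU_z=z^jU_z\nabla^j,\qquad\|\nabla^jq\|\le n^{j/2}\|q\|\quad(q\in\mathcal P_n).\tag{B.1}
$$
With the bilinear pairing of tensors, every polynomial $q$ satisfies
$$
U_z(pq)=\sum_{j=0}^D\frac{(1-z^2)^j}{j!}\,\langle U_z\nabla^jp,\ U_z\nabla^jq\rangle.\tag{B.2}
$$
For $0<z<1$, this follows from Mehler's formula $U_zf(x)=\mathbb E_Yf(zx+\sqrt{1-z^2}\,Y)$ with $Y\sim\gamma$, and Parseval's identity $\mathbb E[FF']=\sum_j\langle\mathbb E\nabla^jF,\mathbb E\nabla^jF'\rangle/j!$ applied in $Y$. Both sides of (B.2) are polynomials in $z$, so it holds for all complex $z$.

The first lemma is the usual product construction of a rapidly decaying kernel.

**Lemma B.1 (Concentrated kernel).** There is a random variable $\Theta\in[-\pi,\pi]$ whose density is an even trigonometric polynomial of degree at most $k-D$, and which satisfies
$$(\mathbb E_\Theta\Theta^{2n})^{1/2}\le(CnL/k)^n\qquad(1\le n\le2D).$$

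*Proof.* Let $\beta=(k-D)/\sum_{j=1}^{2D+1}j^{-1}$, so that $\beta\ge ck/L$. Put $m_j=\lceil\beta/j\rceil$ and $\varphi_m(\theta)=\sin(m\theta/2)/(m\sin(\theta/2))$. Take the density proportional to
$$\nu=\prod_{j=1}^{2D+1}\varphi_{m_j}^2 .$$
Its degree is $\sum_j(m_j-1)\le k-D$. If $\beta<1$, the moment bound follows from $|\Theta|\le\pi$. Assume $\beta\ge1$.

The function $\varphi_m$ is an average of cosines with frequencies at most $(m-1)/2$. So $\varphi_{m_j}\ge1-1/(8j^2)$ on $|\theta|\le1/\beta$, and $\int\nu\ge(2/\beta)(1-\pi^2/48)^2\ge1/\beta$.

Also, $|\varphi_m(\theta)|\le\min\{1,\pi/(m|\theta|)\}$. The first $n+1$ factors give $\nu\le\min\{1,(a/|\theta|)^{2n+2}\}$ with $a=\pi(n+1)/\beta$. Therefore $\mathbb E_\Theta\Theta^{2n}\le4\beta a^{2n+1}=4\pi(n+1)a^{2n}$, which proves the claim. ∎

From now on $z=e^{\mathrm i\Theta}$. Define
$$
T=\mathbb E_\Theta U_z,\qquad\Gamma f=p\,Tf-T(pf).
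$$
The operator $T$ multiplies $f_n$ by $\mathbb E_\Theta\cos(n\Theta)$. It is thus a real symmetric contraction with $T1=1$ and range in $\mathcal P_{k-D}$. The commutator $\Gamma$ is real and has range in $\mathcal P_k$. Define the weights
$$
w_0=|U_zp-p|,\qquad w_j=\frac{(2|\Theta|\sqrt k)^j}{j!}\,|\nabla^jU_zp|\quad(j\ge1),\qquad W^2=\mathbb E_\Theta\sum_{j=0}^D2^{j+1}w_j^2 .
$$
Call a point $x$ *$R$-good* if
$$
|\nabla^jN^ip(x)|\le R^{\,j+2i}\,|p(x)|\qquad\text{for all }0\le i,j\le D.
$$

**Lemma B.2 (Local commutator bound).**

1. $\|\Gamma f\|\le\|Wf\|$ for every bounded measurable $f$.
2. If $\sqrt D\le R\le c\sqrt k/L$ and $x$ is $R$-good, then $W(x)\le C\,(RL/\sqrt k)\,|p(x)|$.
3. If $k\ge CDL^2$, then $\|W\|\le CL\sqrt{D/k}$.

*Proof.* For $q\in\mathcal P_k$, symmetry of $T$ gives $\mathbb E[q\,\Gamma f]=\mathbb E[f\,(T(pq)-pTq)]$. By (B.2),
$$
T(pq)-pTq=\mathbb E_\Theta\Big[(U_zp-p)\,U_zq+\sum_{j=1}^D\frac{(1-z^2)^j}{j!}\langle U_z\nabla^jp,U_z\nabla^jq\rangle\Big].
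$$
Use $|1-z^2|\le2|\Theta|$, the unitarity of $U_z$, and (B.1). Two applications of Cauchy–Schwarz then give
$$
|\mathbb E[q\,\Gamma f]|\le\|q\|\ \mathbb E_\Theta\sum_{j=0}^D\|w_jf\|\le\|q\|\,\|Wf\|.
$$
Taking $q=\overline{\Gamma f}$ proves part 1.

On $\mathcal P_D$ we have $U_z=\sum_{i=0}^D(z-1)^i\binom Ni$. Expanding $\binom Ni$ in powers of $N$ shows that, at an $R$-good point,
$$
\Big|\nabla^j\tbinom Nip\Big|\le R^j\,\frac{R^2(R^2+1)\cdots(R^2+i-1)}{i!}\,|p|\le\frac{R^j(2R^2)^i}{i!}\,|p|.
$$
The term $i=j=0$ cancels in $w_0$. Since $|z-1|\le|\Theta|$, $R\le\sqrt k$ and $2\sqrt2+2<5$, collecting the terms with $i+j=n$ gives
$$
\sum_{j=0}^D2^{j/2}w_j\le|p|\sum_{n=1}^{2D}\frac{(5|\Theta|R\sqrt k)^n}{n!}.
$$
Minkowski's inequality, Lemma B.1 and $n^n\le e^nn!$ now yield $W\le\sqrt2\,|p|\sum_{n\ge1}(CRL/\sqrt k)^n$. This proves part 2.

Finally, $\|\nabla^jN^ip\|\le(\sqrt D)^{j+2i}$ by (B.1). The same computation with $R=\sqrt D$, and with $L^2$ norms in place of values at $x$, proves part 3. ∎

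The next lemma turns this $L^2$ estimate into an inequality that holds at every point. Its dyadic step is the Rademacher–Menshov argument, applied also to an iterated integral.

**Lemma B.3 (From commutators to certificates).** Let $0<\sigma\le1/3$, $J=\log(1/\sigma)$ and
$$\eta=\mathbb E\min\{1,(W^2+\sigma^2)/p^2\}.$$
There are real $g,h\in\mathcal P_{2k}$ satisfying (3), where $h$ is a sum of squares and
$$
\mathbb Eh\le C\big(\sigma+\eta\log^2(2J)\big).
$$
Moreover, every $\mathbb Q\in\mathbb B_{k,\rho}(\gamma)$ with $\rho\le1$ satisfies
$$
\mathbb E_{\mathbb Q}h\le C\,\mathbb Eh,\qquad|\mathbb E_{\mathbb Q}g-\mathbb Eg|\le C\sqrt\rho\,(1+J\sqrt\eta).\tag{B.3}
$$

*Proof.* **Step 1: construction.** Let $\ell$ be the least integer with $2^\ell\ge4J$. Let $t$ range over $[t_0,t_1]=[-2^{\ell-1},2^{\ell-1}]$ and write $y=e^t$. Then $y$ ranges over $[y_0,1/y_0]$, where $y_0\le\sigma^2$. Integrals without limits are over these ranges.

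Put $G=\{W^2+\sigma^2\le p^2\}$ and
$$
f_t=\frac{\mathbf 1_G}{p-\mathrm iy},\qquad r_t=Tf_t,\qquad u_t=1-(p-\mathrm iy)r_t,\qquad g=\frac2\pi\operatorname{Re}\int(r_t+r_tu_t)\,dy .
$$
Then $r_t,u_t\in\mathcal P_k$. Since $T1=1$,
$$
u_t=T\mathbf 1_{G^c}-\Gamma f_t.\tag{B.4}
$$
We have $\gamma(G^c)+\|\mathbf 1_GW/p\|^2\le\eta$, and $|p|\ge\sigma$ on $G$. With Lemma B.2 this gives
$$
\|r_t\|\le\min\{1/\sigma,1/y\},\qquad\|u_t\|^2\le2\eta.\tag{B.5}
$$

Write $u_t=a_t+\mathrm ib_t$ with $a_t,b_t$ real, and let a dot denote $\partial_t$. Let $\mathcal I$ be the family of dyadic subintervals of $[t_0,t_1]$ of length at least one. It has $\ell+1$ generations. Define
$$
V=|u_{t_0}|^2+\int\big(|\dot u_t|^2+b_t^2\big)\,dt+\sum_{I\in\mathcal I}\Big(\Big|\int_I\dot u_t\,dt\Big|^2+\Big|\int_Ib_t\,dt\Big|^2\Big).
$$
This polynomial has a positive semidefinite Gram matrix, so it is a sum of squares of real members of $\mathcal P_k$.

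**Step 2: the mean of $V$.** The first term of (B.4) is real and does not depend on $t$. Hence $\dot u_t=-\Gamma\dot f_t$ and $b_t=-\Gamma\operatorname{Im}f_t$. Both $\dot f_t$ and $\operatorname{Im}f_t$ have modulus $\omega_t=\mathbf 1_G\,y/(p^2+y^2)$, and
$$
\int\omega_t\,dt\le\frac{\pi\mathbf 1_G}{2|p|},\qquad\int\omega_t^2\,dt\le\frac{\mathbf 1_G}{2p^2}.
$$
By Lemma B.2, the integral term of $V$ has mean at most $\eta$. The intervals of one generation have disjoint interiors, so each generation contributes at most
$$
2\,\mathbb E\Big[W^2\sum_I\Big(\int_I\omega_t\,dt\Big)^2\Big]\le2\,\mathbb E\Big[W^2\Big(\int\omega_t\,dt\Big)^2\Big]\le\frac{\pi^2}2\,\eta .
$$
Together with (B.5), this gives $\mathbb EV\le C\ell\eta$.

**Step 3: the remainder in (4).** Fix any $x$. Every initial segment $[t_0,t']$ splits into at most $\ell+1$ pieces. Each piece belongs to $\mathcal I$, except possibly a last one of length less than one. By Cauchy–Schwarz,
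$$
|u_{t'}|^2\le(\ell+2)V,\qquad\sum_{\text{pieces }I}\Big|\int_Ib_t\,dt\Big|\le\sqrt{(\ell+1)V}.\tag{B.6}
$$

For an interval $I$, let $\alpha(I)=\int_I(a_t-a_{\min I})\,b_t\,dt$. If $I$ has length at most one, then $|\alpha(I)|\le\frac12\int_I(|\dot u_t|^2+b_t^2)\,dt$. If $I$ has left and right halves $I_-,I_+$, then
$$
\alpha(I)=\alpha(I_-)+\alpha(I_+)+\int_{I_-}\dot a_t\,dt\int_{I_+}b_t\,dt .
$$
Apply this identity repeatedly down to unit length, and bound each product by half the sum of the squares of its factors. Each term of $V$ is used at most once, so $\sum_{\text{pieces}}|\alpha(I)|\le V/2$. Combining this with (B.6),
$$
\Big|\int_{t_0}^{t'}a_tb_t\,dt\Big|=\Big|\sum_{\text{pieces }I}\Big(\alpha(I)+a_{\min I}\int_Ib_t\,dt\Big)\Big|\le(\ell+3)V.\tag{B.7}
$$

Now
$$
\operatorname{Re}\int\frac{u_t^2}{p-\mathrm iy}\,dy=\int(a_t^2-b_t^2)\,\frac{p}{p^2+y^2}\,dy-2\int a_tb_t\,\frac{y^2}{p^2+y^2}\,dt .
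$$
By (B.6), the first integral on the right has modulus at most $\frac\pi2(\ell+2)V$. The factor $y^2/(p^2+y^2)$ is nondecreasing in $t$ and lies in $[0,1]$. Integration by parts and (B.7) therefore bound the modulus of the second integral by $2(\ell+3)V$. By (4),
$$
\Big|\frac2\pi\int\frac{p}{p^2+y^2}\,dy-g\Big|\le C\ell V.\tag{B.8}
$$

**Step 4: the endpoints.** Let $\kappa=y_0/|p-\mathrm iy_0|\le1$. For $s\in\operatorname{Sign}(p)$,
$$
\Big|s-\frac2\pi\int\frac p{p^2+y^2}\,dy\Big|\le\kappa+y_0|p|.\tag{B.9}
$$
Indeed, for $p\ne0$ the left side equals $\frac2\pi(\arcsin\kappa+\arctan(y_0|p|))$, and for $p=0$ we have $\kappa=1$.

The definition of $u_{t_0}$ gives
$$\kappa\le y_0|r_{t_0}|+\kappa|u_{t_0}|\le y_0|r_{t_0}|+\tfrac12\kappa+\tfrac12|u_{t_0}|^2 .$$
Hence $\kappa\le2\sigma^2|r_{t_0}|+V\le\sigma(1+\sigma^2|r_{t_0}|^2)+V$. Also $y_0|p|\le\sigma(1+p^2)$. By (B.8) and (B.9), inequality (3) holds with
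$$
h=\sigma\big(2+p^2+\sigma^2|r_{t_0}|^2\big)+C\ell V .
$$
By (B.5) and Step 2, $\mathbb Eh\le4\sigma+C\ell^2\eta$. This is the stated bound, because $\ell\le C\log(2J)$.

**Step 5: inexact moments.** The first bound in (B.3) follows from Proposition 2.2, since $h$ is a sum of squares. For the second, the polynomial $\frac2\pi\operatorname{Re}\int r_t\,dy$ is the image under $T$ of a function bounded by one, so it has norm at most one. By (B.5), $\int\|r_t\|\|u_t\|\,dy\le8J\sqrt{2\eta}$. Apply Proposition 2.2 to these two parts of $g$. ∎

It remains to show that most points are good. The next lemma is a variant of the derivative estimates of Kane (2011b) and Kelley and Meka (2022), and it uses Kane's rotation argument. We need a version that includes $N$ and is nearly linear in $D$.

**Lemma B.4 (Growth of derivatives).** For every $R>0$, the points that are not $R$-good have Gaussian measure at most $CDL/R$.

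*Proof.* **Step 1: the circle.** Let $q$ be a real trigonometric polynomial of degree at most $D$, and let $\lambda>0$. We show by Kolmogorov's weak-type argument that $\{|q'|>\lambda|q|\}$ has normalized measure at most $4D/\lambda$. Assume $q$ is nonconstant. Factoring it in $v=e^{\mathrm i\theta}$ gives
$$\frac{q'}q=\frac{\mathrm i}2\sum_\zeta\frac{v+\zeta}{v-\zeta},$$
with at most $2D$ roots $\zeta$. So $|q'/q|\le(|F_1|+|F_2|)/2$ on the circle, where
$$
F_1(v)=\sum_{|\zeta|\ge1}\frac{\zeta+v}{\zeta-v},\qquad F_2(v)=\sum_{|\zeta|<1}\frac{1+\bar\zeta v}{1-\bar\zeta v}.
$$
Each $F_i$ has nonnegative real part in the unit disc, and $F_1(0)+F_2(0)\le2D$. The harmonic function $\operatorname{Re}(F_i/(\lambda+F_i))$ lies in $[0,1]$, and it is at least $1/2$ where $|F_i|\ge\lambda$. By the mean value property, $\{|F_i|\ge\lambda\}$ has measure at most $2F_i(0)/\lambda$ on the circle. The claim follows.

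**Step 2: Gaussian space.** Let $P$ be a vector of real polynomials of degree at most $D$. We claim that
$$
\gamma(|\nabla P|>\lambda|P|)\le CD/\lambda,\qquad\gamma(|NP|>\lambda^2|P|)\le CD/\lambda.\tag{B.10}
$$
Take independent standard Gaussian vectors $X,Y,Z$, and set $q(\theta)=\langle Z,P(X\cos\theta+Y\sin\theta)\rangle$. This process is stationary in $\theta$. Step 1, applied to $q$ and $q'$, gives
$$
\Pr(|q'(0)|>\lambda|q(0)|)\le4D/\lambda,\qquad\Pr(|q''(0)|>\lambda^2|q(0)|)\le8D/\lambda.
$$

Condition on $X=x$. The second moments of $q(0)$ and $q'(0)$ are $|P(x)|^2$ and $|\nabla P(x)|^2$. That of $q''(0)$ is at least $|NP(x)|^2$, because its mean over $Y$ is $-\langle Z,NP(x)\rangle$.

A polynomial $F$ of degree $n$ in independent standard Gaussians, or in uniform signs, satisfies $\mathbb EF^4\le9^n(\mathbb EF^2)^2$ (O'Donnell, 2014). Both derivatives have degree at most three in $(Y,Z)$. By the Paley–Zygmund inequality, each has modulus at least half its conditional $L^2$ norm with probability at least an absolute $c_0>0$. By Chebyshev's inequality, $|q(0)|\le C_0|P(x)|$ except with probability $c_0/2$, where $C_0=\sqrt{2/c_0}$.

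Thus, if $|\nabla P(x)|>2C_0\lambda|P(x)|$, the event $|q'(0)|>\lambda|q(0)|$ has conditional probability at least $c_0/2$. The same holds with $NP$, $q''$ and $\lambda^2$. Integrating over $x$ and rescaling $\lambda$ proves (B.10).

**Step 3: all orders at once.** Let $\lambda=R/e$ and $HP=(\nabla P/\lambda,\ NP/\lambda^2)$. This is again a vector of polynomials of degree at most $D$. By (B.10), $\gamma(|HP|>v|P|)\le CD/(\lambda\sqrt v)$ for $v\ge1$. Integrating against $dv/v$ shows that
$$
Y_n=\log_+\frac{|H^np|}{|H^{n-1}p|}\qquad\text{satisfies}\qquad\mathbb EY_n\le CD/\lambda .
$$
Here $Y_n=0$ if $H^{n-1}p$ vanishes identically.

By Markov's inequality, $Y_1+\dots+Y_m\le m/2$ for all powers of two $m\le4D$, outside a set of measure $CDL/\lambda$. Off this set, given $1\le n\le2D$, choose such an $m\in[n,2n)$ to obtain $|H^np|\le e^n|p|$. Since $\lambda^{-j-2i}\nabla^jN^ip$ is a block of $H^{i+j}p$, almost every such point is $R$-good. ∎

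*Proof of Theorem 3.2.* If $k<2D$, then $\varepsilon_{D,k}\ge c$, and we take $g=0$, $h=1$. Otherwise normalize $\|p\|=1$. For $0<v\le1$, apply Lemmas B.2 and B.4 with $R=cv\sqrt k/L$ and $c$ small. They give
$$
\gamma(W>v|p|)\le\frac{CDL^2}{v\sqrt k}.
$$
When $R<\sqrt D$ this bound is trivial, since its right side exceeds one. Integrating against $2v\,dv$ yields $\mathbb E\min\{1,W^2/p^2\}\le CDL^2/\sqrt k$.

Carbery and Wright (2001) show that $\gamma(|p|\le t\|p\|)\le CDt^{1/D}$ for all $t>0$. With $\sigma=k^{-D}$, it follows that
$$\mathbb E\min\{1,\sigma^2/p^2\}\le\sigma+\gamma(|p|\le\sqrt\sigma)\le CD/\sqrt k .$$
Lemma B.3 now applies with $\eta\le CDL^2/\sqrt k$ and $J=D\log k$, and gives $\mathbb Eh\le C\varepsilon_{D,k}$. ∎

*Proof of Theorem 3.1.* We may assume that $k\ge2D$ and that no $p_i$ is constant. Set $\operatorname{sign}0=0$. For a nonzero real $p\in\mathcal P_D$, the certificate just constructed and (B.3) give
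$$
|\mathbb E_{\mathbb Q}\operatorname{sign}p-\mathbb E\operatorname{sign}p|\le\mathbb E_{\mathbb Q}h+\mathbb Eh+|\mathbb E_{\mathbb Q}g-\mathbb Eg|\le C\varepsilon_{D,k}+C\sqrt\rho\,\big(1+\sqrt{\varepsilon_{D,k}}\,D\log k\big).
$$
By (3), $h\ge1$ on $\{p=0\}$. Hence also $\mathbb Q(p=0)\le C\varepsilon_{D,k}$.

For $S\subseteq\{1,\dots,n\}$, let $p_S=\prod_{i\in S}p_i\in\mathcal P_D$. The function
$$
\prod_{i=1}^n\frac{1+\operatorname{sign}p_i}2=2^{-n}\sum_S\operatorname{sign}p_S
$$
takes values in $[0,1]$ and equals $\mathbf 1_A$ outside $\{p_1\cdots p_n=0\}$. Average the first bound over $S$, and apply the second to $p_1\cdots p_n$. ∎

*Proof of Proposition 3.3.* Under $\mathbb Q$, let the coordinates be independent. Let the first follow the Gauss–Hermite quadrature law with $k+1$ nodes, and let the others be standard Gaussian. The quadrature is exact up to degree $2k+1$, so $\mathbb Q\in\mathbb B_{k,0}(\gamma)$.

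The nodes are zeros of a nonzero solution of $\psi''+(k+\frac32-\frac{x^2}4)\psi=0$. By Sturm comparison, they are at least $\pi/\sqrt{k+3/2}$ apart. So $[-2,2]$ contains $m\le C\sqrt k$ nodes, and by Chebyshev's inequality these carry mass at least $3/4$.

Let $p=\prod_\xi(x_1-\xi)$, where $\xi$ ranges over the $\min\{D,m\}$ heaviest of these nodes. Then
$$\mathbb Q(p\ge0)+\mathbb Q(-p\ge0)\ge1+\tfrac34\min\{1,D/m\}.$$
The same sum under $\gamma$ equals one, so either $p$ or $-p$ has the required property. ∎

## C. Proof of Section 4

*Proof of Corollary 4.1.* The rule $\mathcal C_{\mathcal N}$ minimizes the risk at $(\widehat{\mathbb P}_0,\widehat{\mathbb P}_1)$. Call this minimum $R^\star$. The set $\{\mathcal C_{\mathcal N}=1\}$ is a region of degree two, so by Theorem 3.1 the risk of $\mathcal C_{\mathcal N}$ is at most $R^\star+\Delta_2$ throughout $\mathbb B_0\times\mathbb B_1$.

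The nominal pair belongs to $\mathbb B_0\times\mathbb B_1$, so the value of (1) is at least $R^\star$. This proves part 1. The rule $\mathbf 1\{p\ge0\}$ has nominal risk at least $R^\star$, and hence risk at least $R^\star-\Delta_D$ at $(\mathbb Q_0,\mathbb Q_1)$. This proves part 2. ∎

## D. Proof of Section 5

*Proof of Theorem 5.1.* The nominal measure is now uniform on the cube. Identify each function with its multilinear polynomial, and replace Hermite degree by Fourier degree. Then (B.1) still holds. So does (B.2), by Parseval's identity for independent signs with means $zx_i$ and variances $1-z^2$. Lemmas B.2 and B.3 used no other property of $\gamma$, so they remain valid.

We reduce to polynomials with small influences, following Diakonikolas et al. (2010b, 2010c). Let $\delta=c_1\varepsilon/D$ with $c_1$ small, and let $\tau=\delta^{32D}$. Call $q$ *regular* if $\|\partial_iq\|^2\le\tau\|q\|^2$ for all $i$.

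**Step 1: regular polynomials.** Let $q\in\mathcal P_D$ be real and regular. The case $q=0$ is trivial, so normalize $\|q\|=1$.

Mossel et al. (2010, Theorem 2.1) prove the following. If a nonconstant multilinear $q$ of degree at most $D$ has $\max_i\|\partial_iq\|^2\le\tau'\operatorname{Var}q$, then its distribution functions under uniform signs and under standard Gaussians differ by at most $CD(\tau')^{1/(8D)}$.

If $\operatorname{Var}q\ge\sqrt\tau$, this result and the Carbery–Wright inequality give $\Pr(|q|\le\tau)\le CD\delta^2$. If $\operatorname{Var}q<\sqrt\tau$, Chebyshev's inequality gives the same bound.

Apply Lemma B.3 to $q$ with $\sigma=\tau^2$ and $k=\lceil\tau^{-4}\rceil$. By part 3 of Lemma B.2,
$$
\eta\le\Pr(|q|\le\tau)+\frac{\|W\|^2+\sigma^2}{\tau^2}\le CD\delta^2 .
$$
Since $J=64D\log(1/\delta)\le64/\delta^2$, we have $\log^2(2J)\le C/\delta$. Thus $\mathbb Eh\le CD\delta\le\varepsilon/2$. By (3), every $2k$-wise independent distribution gives $\{q\ge0\}$ its uniform probability up to $\varepsilon/2$.

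**Step 2: a decision tree.** While the current restriction $q$ of $p$ is not regular, query a variable that violates regularity. The query lowers the expectation of $\|\nabla q\|^2$ by $\|\partial_iq\|^2>(\tau/D)\|\nabla q\|^2$.

Consider a round of at most $m=\lceil(D/\tau)\log(16\cdot9^DD/\tau)\rceil$ queries. Suppose it starts at $q_0$, normalized so that $\|q_0\|=1$, and ends at $q_1$. Then
$$\mathbb E\big[\|\nabla q_1\|^2\,\mathbf 1\{q_1\text{ not regular}\}\big]\le D(1-\tau/D)^m .$$
If $q_1$ is not regular, then $\|\nabla q_1\|^2>\tau\|q_1\|^2$. So the probability that $q_1$ is not regular and has $\|q_1\|^2\ge1/2$ is at most $9^{-D}/8$.

On the other hand, $\mathbb E\|q_1\|^2=1$ and $\mathbb E\|q_1\|^4\le\mathbb Eq_0^4\le9^D$. The Paley–Zygmund inequality gives $\Pr(\|q_1\|^2\ge1/2)\ge9^{-D}/4$. Each round therefore reaches a regular polynomial with probability at least $9^{-D}/8$.

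After $\lceil8\cdot9^D\log(2/\varepsilon)\rceil$ rounds, the leaves that are not regular have total probability at most $\varepsilon/2$. The depth of the tree plus $2k$ is at most $(2D/\varepsilon)^{CD}\le K$. Hence a $K$-wise independent distribution reaches each leaf with its uniform probability, and it is conditionally $2k$-wise independent on the remaining variables. Step 1, applied at the regular leaves, completes the proof. ∎

## References

Akhiezer, N. I. (1965). *The Classical Moment Problem*. Oliver & Boyd.

Berg, C. (1988). The cube of a normal distribution is indeterminate. *Ann. Probab.* 16.

Bertsimas, D. and Popescu, I. (2005). Optimal inequalities in probability theory: a convex optimization approach. *SIAM J. Optim.* 15.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

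Diakonikolas, I., Gopalan, P., Jaiswal, R., Servedio, R. and Viola, E. (2010a). Bounded independence fools halfspaces. *SIAM J. Comput.* 39.

Diakonikolas, I., Kane, D. and Nelson, J. (2010b). Bounded independence fools degree-2 threshold functions. *FOCS*.

Diakonikolas, I., Servedio, R., Tan, L.-Y. and Wan, A. (2010c). A regularity lemma, and low-weight approximators, for low-degree polynomial threshold functions. *CCC*.

Gollakota, A., Klivans, A. and Kothari, P. (2023). A moment-matching approach to testable learning and a new characterization of Rademacher complexity. *STOC*.

Kane, D. (2011a). $k$-independent Gaussians fool polynomial threshold functions. *CCC*.

Kane, D. (2011b). A small PRG for polynomial threshold functions of Gaussians. *FOCS*.

Kelley, Z. and Meka, R. (2022). Random restrictions and PRGs for PTFs in Gaussian space. *CCC*.

Lasserre, J. B. (2022). On the Christoffel function and classification in data analysis. arXiv:2203.14571.

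Marshall, A. and Olkin, I. (1960). Multivariate Chebyshev inequalities. *Ann. Math. Statist.* 31.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171.

Nguyen, V. A., Si, N. and Blanchet, J. (2020). Robust Bayesian classification using an optimistic score ratio. *ICML*. arXiv:2007.04458.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

O'Donnell, R., Servedio, R. and Tan, L.-Y. (2020). Fooling Gaussian PTFs via local hyperconcentration. *STOC*.

Slot, L., Tiegel, S. and Wiedmer, M. (2024). Testably learning polynomial threshold functions. *NeurIPS*.
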